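# Eigenvalues and Hitting Times Determine Mixing up to a Logarithm, with Consequences for Steady-State Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-mixing steady-state control asks for a policy that drives a *Markov decision process* (MDP) to a prescribed distribution as quickly as possible. The asymptotic speed is set by the *second-largest eigenvalue modulus* (SLEM) $\nu$ of the induced chain. For non-reversible chains, however, $\nu$ alone says little about a finite horizon. We show that a single quantity is missing. For every finite irreducible chain, the total variation distance from equilibrium after $t$ steps is at most $C\sqrt\tau\max\{\nu,1-c/\tau\}^t$. The constants are universal, and $\tau$ is, within a factor of two, the worst expected time to hit a set of stationary mass at least $1/2$. The mixing time is therefore $\tau+1/(1-\nu)$, up to a factor $O(\log(2+\tau))$. Both the square root and the logarithm are sharp, and an $L^2$ version without the logarithm holds on arbitrary state spaces. Next, we perturb the nonzero transition probabilities by independent noise of bounded density. With high probability, the SLEM alone then determines the mixing time, up to a factor polylogarithmic in the noise level, the confidence, the gap and the smallest stationary mass. Finally, for tabular ergodic MDPs with unknown random stalling probabilities, we determine up to a logarithmic factor which spectral gaps can be learned by stationary policies that approximately meet the target. The optimal SLEM itself can require exponentially many samples.

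## 1. Introduction

A control engineer judges a closed loop by its poles. The analogous practice for a *Markov chain* (MC) is to judge it by its SLEM. For reversible chains this is justified: the SLEM determines the mixing time up to a logarithm of the smallest stationary mass (Levin & Peres, 2017), and it can be minimized by convex programming (Boyd et al., 2004).

Corso, Mussi and Metelli (2026) brought this viewpoint to MDPs through the *fast-mixing steady-state* (FMSS) problem: among the policies that induce a target distribution, find the one that converges fastest. The induced chains need not be reversible or normal, so they replace the SLEM by the *second-largest singular value* (SLSV). They leave open how the SLEM relates to finite-time mixing, and which objective properly accounts for non-normality. The same obstacle appears in their learning analysis, where the bound on the SLEM error contains a non-normality term that does not vanish with more data.

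Behind these questions lies a basic one: *what must be known about a non-reversible chain, besides its eigenvalues, to know its mixing time?* Eigenvalues alone give bounds that grow linearly with the number of states (Jerison, 2013), and they can miss severe bottlenecks (Mehta & Schulman, 2020). The SLSV bound of Fill (1991) can be vacuous for rapidly mixing chains. Hitting times of large sets characterize the mixing time of lazy reversible chains (Oliveira, 2012; Peres & Sousi, 2015), but fail for a biased walk on a cycle. The singular gap of Chatterjee (2025) characterizes the convergence of time averages. It bounds the mixing time of lazy chains only with a quadratic loss. Sharp $L^2$ descriptions use all powers of the kernel (Paulin, 2015) or two independent copies of the process (Eberle & Lörler, 2026).

In this work, we show that the SLEM and the hitting time together suffice. Once time averages have converged, any remaining slow mode is a rotation of a phase, and such a mode is always carried by an isolated, well-conditioned eigenvalue. This is a quantitative, dimension-free counterpart of classical theorems on the peripheral spectrum of positive operators (Wielandt, 1950; Niiro & Sawashima, 1966).

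We then show that, for most chains, the hitting time is itself controlled by the SLEM. Random perturbations are known to tame non-normal matrices when they are added to all entries (Banks et al., 2021) or to randomly placed entries (Shah et al., 2024). Those perturbations destroy the transition graph and stochasticity. Ours preserve stochasticity, and they either preserve the graph or add only self-loops.

**Original Contributions.**

- In Section 3, we prove the convergence bound for all irreducible chains, deduce the characterization of the mixing time, and show that both are sharp. The bound singles out an objective for FMSS, the *effective gap*.
- In Section 4, we prove that on any transition graph, after a small random perturbation, the SLEM determines the mixing time up to a squared logarithm.
- In Section 5, we show that the effective gap can be learned from polynomially many samples. Under random stalling probabilities, no learner achieves an eigenvalue gap that exceeds the effective gap by more than a logarithmic factor.

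Proofs are in Appendices A, B and C. We do not give an efficient algorithm for optimizing the effective gap.

## 2. Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. For a real function $h$, $\mathrm{sp}(h)=\max h-\min h$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell^1$ norm of a row and $\Lambda(\cdot)$ is the spectrum.

**Markov Chains.** Unless stated otherwise, $P$ is an irreducible stochastic matrix on $n\ge2$ states, with stationary distribution $\eta$ and smallest stationary mass $\eta_{\min}$. We set
$$d(t)=\max_x\|P^t(x,\cdot)-\eta\|_{\rm TV},\qquad t_{\rm mix}=\min\{t:d(t)\le1/4\}.$$
If $T_U\ge 0$ is the hitting time of a set $U$, then $t_{\rm hit}=\max\{\mathbb E_xT_U: x \text{ a state},\ \eta(U)\ge1/2\}$.

**Spectral Quantities.** Norms without a subscript refer to complex $L^2(\eta)$. Let $A$ be the restriction of $P$ to mean-zero functions. The SLEM $\nu$ is the spectral radius of $A$, and the SLSV is $\sigma_2=\|A\|\le 1$. We write $\gamma=1-\nu$ and $t_{\rm rel}=1/\gamma$. The *singular gap* (Chatterjee, 2025) is
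$$s=\inf\{\|(I-A)f\|:\ \eta(f)=0,\ \|f\|=1\}\in[0,2].$$
It always holds that $d(t)\ge\nu^t/2$ (Montenegro & Tetali, 2006, Theorem 4.9).

**Averaging Time.** We define
$$\tau=\sup_{h\text{ non-constant}}\frac{\mathrm{sp}(h)}{\mathrm{sp}((I-P)h)} .$$
This is the largest bias span of a reward of unit span, and it is the condition number of Seneta (1993). Both $\tau\le\infty$ and $\nu$ make sense for any stochastic matrix. The following facts are standard up to constants, and we prove them for completeness.

**Lemma 2.1.** *Let $\bar P_T=T^{-1}\sum_{t<T}P^t$. Then:*

1. *$t_{\rm hit}/2\le\tau\le2t_{\rm hit}$.*
2. *$1/2\le\tau\le2t_{\rm mix}$ and $t_{\rm rel}\le2t_{\rm mix}$.*
3. *$\|\bar P_T(x,\cdot)-\eta\|_{\rm TV}\le\tau/T$ for all $x$ and $T$, and $s\ge1/(16\tau)$.*
4. *If $P'$ is stochastic and $\|P'-P\|_\infty\le b$, then $|1/\tau(P')-1/\tau|\le b$, and every stationary distribution $\eta'$ of $P'$ satisfies $\|\eta'-\eta\|_1\le\tau b$.*

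**Markov Decision Processes.** A tabular MDP has finitely many states and actions and a kernel $p(y|x,a)$. A stationary randomized policy $\boldsymbol\pi$ induces the chain $P^{\boldsymbol\pi}(x,y)=\sum_a\boldsymbol\pi(a|x)p(y|x,a)$. As in Corso et al. (2026), the MDP is *ergodic* if every deterministic policy induces an irreducible aperiodic chain. The same is then true of every randomized policy.

## 3. Finite-Time Convergence of General Chains

### 3.1. The Spectrum near the Unit Circle

The two results of this subsection hold for any Markov kernel with an invariant probability $\eta$, on any state space.

**Theorem 3.1** (Slow Modes Are Well Conditioned). *Let $s>0$ and $\kappa=s/15000$. Every closed disc of radius $\kappa$ centered on the unit circle contains at most one point of $\Lambda(P)$. Moreover, if $z\notin\Lambda(A)$ and $1-\kappa\le|z|\le1+\kappa$, then*
$$\|(z-A)^{-1}\|\le\frac{20}{\min\{\kappa,\ \mathrm{dist}(z,\Lambda(A))\}}. \tag{1}$$

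For a normal operator, the left side of (1) equals $1/\mathrm{dist}(z,\Lambda(A))$. Thus every chain behaves like a normal one in an annulus whose width is of order $s$.

**Theorem 3.2** ($L^2$ Convergence). *For every $t\ge0$,*
$$\max\{\nu^t,\ 1-ts\}\ \le\ \|A^t\|\ \le\ C\max\{\nu,\ 1-s/60000\}^t .$$

In particular, the first time at which $\|A^t\|\le1/2$ is $1/\min\{\gamma,s\}$ up to universal constants. Likewise, Paulin's pseudo-spectral gap $\sup_{t\ge1}(1-\|A^t\|^2)/t$ is of order $\min\{\gamma,s\}$.

**Remark 3.1** (Relation with control theory). The number $1/s$ is the static gain of the error dynamics, so the settling time is determined by the poles and the static gain. This is false for general contractive systems. If $J$ is the $m\times m$ nilpotent shift, then $A=-(I+J)/2$ has $\nu=1/2$ and $s\ge1$, yet $\|A^t\|$ stays close to $1$ for $t\ll m$.

### 3.2. Total Variation

We define the *effective gap* of a finite chain as
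$$\Gamma=\min\{\gamma,\ 10^{-6}/\tau\}.$$
We have not tried to optimize the constants.

**Theorem 3.3** (Convergence Theorem). *For every finite irreducible chain and every $t\ge0$,*
$$\tfrac12\nu^t\ \le\ d(t)\ \le\ C\sqrt\tau\,(1-\Gamma)^t .$$

Combining this with Lemma 2.1 gives the characterization of the mixing time.

**Corollary 3.4.** *For every finite irreducible chain,*
$$\tfrac16(t_{\rm hit}+t_{\rm rel})\ \le\ t_{\rm mix}\ \le\ C\,(t_{\rm hit}+t_{\rm rel})\log(2+t_{\rm hit}).$$

Neither statement involves $n$ or $\eta_{\min}$. Whenever $\gamma\le10^{-6}/\tau$, the bound of Theorem 3.3 has exactly the asymptotic rate $\nu$.

*Table 1.* Upper bounds on the distance from equilibrium.

| MC class | Bound on $d(t)$ | Source |
|---|---|---|
| Reversible or normal | $\frac12\eta_{\min}^{-1/2}\nu^t$ | classical |
| General | $\frac12\eta_{\min}^{-1/2}\sigma_2^t$ | Fill (1991) |
| General | $C\sqrt\tau\max\{\nu,1-c/\tau\}^t$ | Theorem 3.3 |

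**Proposition 3.5** (Sharpness). *Each of the following holds for a family of chains with $\tau\to\infty$ and $\Gamma=\gamma>0$:*

1. *$d(t)\ge c\sqrt\tau\,\nu^t$ for infinitely many $t$;*
2. *$t_{\rm mix}\ge c\,(t_{\rm hit}+t_{\rm rel})\log t_{\rm hit}$.*

## 4. Analysis of Randomly Perturbed Chains

By Corollary 3.4, the SLEM can be seriously misleading only when $\tau\gg t_{\rm rel}$. We now show that this requires fine tuning, unless $\eta_{\min}$ or $\gamma$ is extremely small.

A *$\rho$-reweighting* of $P$ is a stochastic matrix $P'$ with $e^{-\rho}P\le P'\le e^\rho P$ entrywise. A *$\rho$-stalling* of $P$ is a matrix $P+\Theta(I-P)$, where $\Theta$ is diagonal with entries in $[0,\rho]$.

**Proposition 4.1.** *Let $\rho,g\in(0,1]$. Suppose that all $\rho$-reweightings of $P$, or all $\rho$-stallings of $P$, have SLEM at most $1-g$. Then*
$$\tau(P)\le \frac Cg\log\frac2{\rho\, g\,\eta_{\min}} .$$

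Given an irreducible chain $P_0$, we consider two noise models:

- **(W)** $P_\xi(x,y)$ is proportional to $\xi_{xy}P_0(x,y)$, with $\xi_{xy}\in[1,2]$;
- **(S)** $P_\xi(x,\cdot)=\xi_x\delta_x+(1-\xi_x)P_0(x,\cdot)$, with $\xi_x\in[0,1/2]$.

**Theorem 4.2** (The SLEM Determines Mixing after Perturbation). *In either model, let the coordinates of $\xi$ be independent, with densities bounded by $1/\varepsilon$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, the chain $P_\xi$ is either periodic or satisfies*
$$\tau\le CL\,t_{\rm rel}\qquad\text{and}\qquad\tfrac12t_{\rm rel}\le t_{\rm mix}\le CL^2\,t_{\rm rel},\qquad L=\log\frac2{\varepsilon\delta\gamma\eta_{\min}} .$$
*All quantities, including $\gamma$ and $\eta_{\min}$, are those of $P_\xi$.*

The noise may be polynomially small in $n$ without changing the order of $L$. In model (W), it creates no new transition.

## 5. Learning Setting

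Fix an ergodic MDP, a target $\bar\eta$, and a tolerance $0<\alpha\le\bar\eta_{\min}/4$. A policy is *$\alpha$-accurate* if its chain has a stationary distribution within $\ell^1$ distance $\alpha$ of $\bar\eta$. We assume that such a policy exists, and let $\Gamma^*_\alpha$ be the largest effective gap among them. The maximum is attained, since $\Gamma$ is continuous and these policies form a compact set.

### 5.1. The Effective Gap Can Be Learned

Theorem 3.1 yields a perturbation bound without any non-normality term.

**Lemma 5.1.** *If $P$ is irreducible and $P'$ is stochastic, then $\Gamma(P')\ge\Gamma(P)-20\,\eta_{\min}^{-1/2}\|P'-P\|_\infty$.*

**Theorem 5.2.** *Let $\hat p$ be a kernel with $\max_{x,a}\|\hat p(\cdot|x,a)-p(\cdot|x,a)\|_1\le\alpha\Gamma^*_\alpha/80$. Let $\hat{\boldsymbol\pi}$ maximize the effective gap under $\hat p$ among the policies that are $2\alpha$-accurate under $\hat p$. Then, in the true MDP, $\hat{\boldsymbol\pi}$ is $3\alpha$-accurate and has $\gamma\ge\Gamma\ge\Gamma^*_\alpha/2$.*

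Such an estimate is obtained with high probability from a number of samples per state-action pair that is polynomial in $n$, $1/\alpha$ and $1/\Gamma_\alpha^*$, and logarithmic in the number of actions. Theorem 5.1 of Corso et al. (2026) supplies it from one exploratory trajectory.

### 5.2. Much Larger Gaps Cannot

Suppose that the true kernel is
$$p_\xi(\cdot|x,a)=\xi_x\delta_x+(1-\xi_x)p(\cdot|x,a),$$
where the $\xi_x$ are independent and uniform on $[\varepsilon,2\varepsilon]$, with $0<\varepsilon\le1/6$. A *learner* knows $p$ and $\varepsilon$ but not $\xi$. It observes $N\ge1$ transitions at adaptively chosen state-action pairs and outputs a stationary policy.

**Theorem 5.3.** *For every ergodic MDP and every learner, with probability at least $1-\delta$ over $\xi$ and the learning process, the output policy satisfies*
$$\gamma\le CL_N\,\Gamma\qquad\text{and}\qquad t_{\rm mix}\le CL_N^2\,t_{\rm rel},\qquad L_N=\log\frac{2N}{\varepsilon\delta\gamma\eta_{\min}} .$$
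*All quantities are those of the chain induced in the true MDP. In particular, if the output is $\alpha$-accurate, then its gap is at most $CL_N\Gamma_\alpha^*$.*

In this model, then, $\Gamma_\alpha^*$ is the best learnable gap, up to a logarithmic factor and a constant factor in the tolerance. The next result shows that the logarithm of $N$ is necessary, and that the optimal SLEM can be far out of reach.

**Proposition 5.4.** *For every $n\ge3$ there is an ergodic MDP with $n$ states and two actions such that, with $\varepsilon=1/(4n^2)$:*

1. *for every $\xi$, some policy has the uniform stationary distribution and $\nu=0$;*
2. *every learner has $\gamma\le C\log(Nn)/n$ with probability at least $0.9$;*
3. *if $Cn^8\le N\le e^n$, some learner has $\gamma\ge c\log(N)/n$ with probability at least $0.9$.*

Hence a constant gap requires $e^{\Omega(n)}$ samples in this MDP.

## 6. Conclusions

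We showed that the SLEM and the hitting time of large sets determine the mixing time of every finite irreducible chain, up to a sharp logarithmic factor. For FMSS, this identifies the effective gap as an objective that controls finite-time convergence and is stable under model error. Under random stalls, it also captures the learnable part of the eigenvalue gap, up to a logarithm. Three questions remain open here: $(i)$ whether $L^2$ can be replaced by $L$ in Theorem 4.2; $(ii)$ whether that theorem holds for noise that preserves the stationary distribution exactly; $(iii)$ for which classes of MDPs the effective gap can be optimized efficiently.

# A. Proofs for Sections 2 and 3

## A.1. Proof of Lemma 2.1

Every real mean-zero $f$ equals $(I-P)h$ for some $h$. For such a pair, $|f|\le\mathrm{sp}(f)$ and $\mathrm{sp}(h)\le\tau\,\mathrm{sp}(f)$.

*Item 1.* Optional stopping gives
$$h(x)=\mathbb E_x\Big[\sum_{t<T_U}f(X_t)+h(X_{T_U})\Big].$$
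Taking $f=\mathbf 1_U-\eta(U)$ yields $\eta(U)\mathbb E_xT_U\le\tau$. Conversely, let $m$ be a median of $h$ under $\eta$. Taking $U=\{h\ge m\}$ and then $U=\{h\le m\}$ yields $|h(x)-m|\le t_{\rm hit}\,\mathrm{sp}(f)$.

*Item 2.* Since $\mathrm{sp}((I-P)h)\le2\,\mathrm{sp}(h)$, we have $\tau\ge1/2$. Let $t=t_{\rm mix}<\infty$. Then $\mathrm{sp}(P^th)\le\mathrm{sp}(h)/2$ and $\mathrm{sp}(h-P^th)\le t\,\mathrm{sp}(f)$, so $\tau\le2t$. Also $1-t\gamma\le\nu^t\le2d(t)\le1/2$.

*Item 3.* We have $|\bar P_Tf|=|h-P^Th|/T\le\tau\,\mathrm{sp}(f)/T$, which is the first claim. Hence $\bar P_T-\mathbf 1\eta^\top$ has norm at most $2\tau/T$ on $L^\infty$, and it has norm at most $2$ on $L^1(\eta)$. For $T=\lceil16\tau\rceil$, the Riesz–Thorin theorem bounds its $L^2$ norm by $1/2$. So every mean-zero $f$ satisfies
$$\tfrac12\|f\|\le\|f-\bar P_Tf\|\le\tfrac{T-1}2\|(I-P)f\|\le 8\tau\|(I-P)f\| .$$

*Item 4.* The first claim follows from $\mathrm{sp}((P'-P)h)\le b\,\mathrm{sp}(h)$. For the second, $\eta'(f)=\eta'((P'-P)h)\le b\,\mathrm{sp}(h)/2\le\tau b\,\mathrm{sp}(f)/2$. ∎

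## A.2. At Most One Slow Direction per Frequency

The next lemma is the only place where Theorems 3.1 and 3.2 use positivity beyond the bound $\|P\|\le1$. Passing from $f$ to $|f|$ is Wielandt's device for exact eigenvectors.

**Lemma A.1.** *Let $s>0$ and $|\omega|=1$. Every two-dimensional subspace of $L^2(\eta)$ contains a unit vector $f$ with $\|(\omega-P)f\|\ge s/72$.*

*Proof.* Let $T=\lceil4/s\rceil\le6/s$. For mean-zero $g$,
$$s\|\bar P_Tg\|\le\|(I-P)\bar P_Tg\|\le2\|g\|/T,$$
so $\|\bar P_Tg\|\le\|g\|/2$.

Let $\|f\|=1$ and $\psi=\|(\omega-P)f\|$, and put $\tilde f=T^{-1}\sum_{t<T}\omega^{-t}P^tf$. Since $\|\omega^{-t}P^tf-f\|\le t\psi$, we have $\|\tilde f-f\|\le T\psi/2$. By positivity, $|\tilde f|\le\bar P_T|f|$ pointwise. Therefore
$$1-T\psi\le\|\tilde f\|^2\le\eta(|f|)^2+\tfrac14\mathrm{Var}_\eta|f|=1-\tfrac34\mathrm{Var}_\eta|f| ,$$
which gives $\mathrm{Var}_\eta|f|\le8\psi/s$.

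Now let $f_1,f_2$ be an orthonormal basis of the subspace, and let $(a_1,a_2)$ be uniform on the unit sphere of $\mathbb C^2$. Then $|a_1|^2$ is uniform on $[0,1]$, so $\mathbb E|a_1|=2/3$. By unitary invariance and Jensen's inequality,
$$\mathbb E\,\eta(|a_1f_1+a_2f_2|)=\tfrac23\,\eta\Big(\sqrt{|f_1|^2+|f_2|^2}\Big)\le\tfrac{2\sqrt2}3 .$$
Hence some unit vector of the subspace has $\mathrm{Var}_\eta|f|\ge1/9$, and for it $\psi\ge s/72$. ∎

## A.3. Proof of Theorem 3.1

*Step 1: a resolvent that is almost of rank one.* Fix $|\omega|=1$, and put $B=I-\bar\omega P$ and $K=\kappa(\kappa+B)^{-1}$. Since $\mathrm{Re}\langle Bf,f\rangle\ge0$,
$$\|(\kappa+B)f\|^2\ge\kappa^2\|f\|^2+\|Bf\|^2 .$$
Thus $\|K\|\le1$ and $\|BKu\|\le\kappa\|u\|$ for all $u$.

Suppose that $\|Ku\|>\|u\|/200$ for all nonzero $u$ in a two-dimensional subspace. Then every nonzero $f$ in its image under $K$ satisfies $\|Bf\|<200\kappa\|f\|=(s/75)\|f\|$. This contradicts Lemma A.1. So the spectral projection of $K^*K$ for the interval $(200^{-2},1]$ has rank at most one, and
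$$K=uv^*+E,\qquad\|u\|,\|v\|\le1,\qquad\|E\|\le1/200 .$$

*Step 2: reduction to a scalar function.* Write $z=\omega(1+\kappa(1-\zeta))$. Then
$$z-P=\omega(\kappa+B)(I-\zeta K),$$
and $|z-\omega|\le\kappa$ implies $|\zeta|\le2$. For $|\zeta|\le6$, let $S=(I-\zeta E)^{-1}$ and $\varphi(\zeta)=1-\zeta v^*Su$. The operator $I-\zeta K$ is invertible exactly when $\varphi(\zeta)\ne0$, and its inverse is then $S+\zeta Suv^*S/\varphi(\zeta)$. For $|\zeta|\le2$ we have $\|S\|\le1/0.99$, so
$$\|(z-P)^{-1}\|\le\frac1\kappa\Big(1.02+\frac{2.05}{|\varphi(\zeta)|}\Big). \tag{2}$$

*Step 3: the scalar function is almost linear.* Write $\varphi(\zeta)=1-\beta\zeta-w(\zeta)$, where $\beta=v^*u$ and $w(\zeta)=\sum_{k\ge1}\zeta^{k+1}v^*E^ku$. On $|\zeta|\le6$, summing the series gives $|w|\le1/5$ and $|w'|\le1/8$.

- If $|\beta|\le1/4$, then $|\varphi|\ge1/4$ on $|\zeta|\le2$.
- If $|\beta|>1/4$, then $|1-\beta\zeta|\ge1/2$ on $|\zeta|=6$. By Rouché's theorem, $\varphi$ has a zero $\zeta_0$ inside this circle, which corresponds to a point $\lambda\in\Lambda(P)$. The bound on $w'$ gives $|\varphi(\zeta)|\ge|\zeta-\zeta_0|/8=|z-\lambda|/(8\kappa)$.

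In both cases, the disc $|z-\omega|\le\kappa$ contains at most one point of $\Lambda(P)$. By (2), on this disc
$$\|(z-P)^{-1}\|\le20/\min\{\kappa,\mathrm{dist}(z,\Lambda(P))\}.$$
As $\omega$ varies, these discs cover the annulus. Since $\Lambda(P)=\Lambda(A)\cup\{1\}$, this proves (1) when $|z-1|\ge\kappa$. If $|z-1|<\kappa$, then $\|(z-A)f\|\ge(s-\kappa)\|f\|$, and (1) holds as well. ∎

## A.4. Proof of Theorem 3.2

The lower bounds follow from the spectral radius formula and from $\|f-A^tf\|\le t\|(I-A)f\|$. For the upper bound we use the square-integral method of Gomilko (1999) and Shi and Feng (2000).

We may assume that $s>0$. Let $r=\max\{\nu,1-\kappa/4\}$ and $R(z)=(z-A)^{-1}$. If $t\le4/\kappa$, then $\|A^t\|\le1\le4r^t$. So let $t>4/\kappa$, and set $\varrho=r+1/t$, which lies within $\kappa/4$ of $1$.

Partition the circle of angles into arcs $J$ with lengths between $\kappa/4$ and $\kappa/2$. Let $\omega$ be the point of the unit circle at the middle of $J$. For $\theta\in J$, the point $z=\varrho e^{i\theta}$ is within $\kappa/2$ of $\omega$. By Theorem 3.1,
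$$\|R(z)\|\le40/\kappa+20/|z-\lambda|,$$
where $\lambda$ is the only point of $\Lambda(A)$ within $\kappa$ of $\omega$. The second term is absent if there is no such point. Since $|\lambda|\le r$, the integral of $|z-\lambda|^{-2}$ over all $\theta$ is $2\pi/(\varrho^2-|\lambda|^2)\le Ct$. Hence
$$\int_J\|R(\varrho e^{i\theta})\|^2d\theta\le Ct .$$

Take any $\theta'\in J$ and put $z'=(1+\kappa)e^{i\theta'}$. Then $|z'-z|\le2\kappa$ and $R(z)=(I+(z'-z)R(z))R(z')$. As $\kappa t>4$, every mean-zero $f$ satisfies
$$\int_J\|R(\varrho e^{i\theta})f\|^2d\theta\le C\kappa^2t\,\|R(z')f\|^2 .$$
Average over $\theta'\in J$, sum over the arcs, and apply Parseval's identity:
$$\int_0^{2\pi}\|R(\varrho e^{i\theta})f\|^2d\theta\le C\kappa t\sum_{k\ge0}(1+\kappa)^{-2k-2}\|A^kf\|^2\le Ct\|f\|^2 .$$
The same argument gives the same bound for $R(z)^*$. Finally,
$$(t+1)A^t=\frac1{2\pi i}\oint_{|z|=\varrho}z^{t+1}R(z)^2dz .$$
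Pair this identity with mean-zero $f,g$ and apply Cauchy–Schwarz to $\langle R(z)f,R(z)^*g\rangle$. This gives $\|A^t\|\le C\varrho^{t+2}\le Cr^t$. ∎

## A.5. Proof of Theorem 3.3

The lower bound was recalled in Section 2. Let $r=1-\Gamma$ and $T=\lceil16\tau\rceil$, so that $r^{-T}\le2$. By Lemma 2.1, $s/60000\ge10^{-6}/\tau$. Theorem 3.2 therefore gives $\|A^t\|\le Cr^t$.

Fix $x$, and let $\mu=\bar P_T(x,\cdot)$ and $U=\{y:\mu(y)>2\eta(y)\}$. By Lemma 2.1,
$$\mu(U)\le2(\mu(U)-\eta(U))\le1/8 .$$
So $P^k(x,U)\le1/8$ for some $k<T$. Outside $U$ we have $P^k(x,y)\le T\mu(y)\le2T\eta(y)$. Thus $P^k(x,\cdot)$ is the sum of a measure of mass at most $1/8$ and a measure whose density has $L^2(\eta)$ norm at most $\sqrt{2T}$.

For $t\ge T$, run both parts for $t-k$ more steps. Both $d(\cdot)$ and $\|A^{\cdot}\|$ are non-increasing, so
$$d(t)\le\sqrt{2T}\,\|A^{t-T}\|+\tfrac18d(t-T).$$
The ratios $a_t=d(t)/r^t$ therefore satisfy $a_t\le C\sqrt T+a_{t-T}/4$ for $t\ge T$, and $a_t\le2$ for $t<T$. By induction, $a_t\le C\sqrt\tau$. ∎

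## A.6. Proof of Proposition 3.5

Let $p\equiv3\pmod4$ be a large prime and let $q=10^{-7}/p$. On $\mathbb Z_p$, move from $x$ to $x+1$ with probability $1-q$. Otherwise *jump* to $x+1+Y$, where $Y$ is an independent random variable specified below. The nontrivial eigenvalues have moduli $|1-q+q\phi_j|$, where $\phi_j=\mathbb Ee^{2\pi ijY/p}$ and $j\ne0$.

The pure rotation has $\tau\le p$, so Lemma 2.1(4) gives $\tau\le2p$. Taking $h$ to be the cyclic distance from $0$ gives $\tau\ge(p-1)/8$. Since $\gamma\le2q$, we have $\Gamma=\gamma$.

*Item 1.* Let $Y$ be uniform on the nonzero squares, and let $\chi$ be the Legendre symbol. Gauss's formula reads
$$\sum_j\chi(j)e^{2\pi ijy/p}=i\sqrt p\,\chi(y).$$
It gives $\phi_j=(-1+i\chi(j)\sqrt p)/(p-1)$. Hence $1-q+q\phi_j=\nu e^{i\chi(j)\vartheta}$ for a single $\vartheta\in(0,\pi/2)$. Starting from $0$ and using Gauss's formula again,
$$\mathbb E\,\chi(X_t-t)=\frac{p-1}{\sqrt p}\,\nu^t\sin(\vartheta t).$$
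The function $\chi$ has mean zero and $|\chi|\le1$, so $d(t)$ is at least half the modulus of this expression. Moreover, $|\sin\vartheta t|\ge1/2$ for infinitely many $t$.

*Item 2.* As in Alon and Roichman (1994), Hoeffding's inequality and a union bound give a multiset of $m=\lceil8\log p\rceil$ elements whose uniform law has $\mathrm{Re}\,\phi_j\le1/2$ for all $j\ne0$. Then $|1-q+q\phi_j|^2\le1-q(1-q)$, so $t_{\rm hit}+t_{\rm rel}\le5/q$.

Let $k=\lfloor c\log p\rfloor$, with $c$ so small that $\binom{m+k}k\le\sqrt p$. By time $t=\lfloor k/(2q)\rfloor$, with probability at least $1/2$ there have been at most $k$ jumps. On this event $X_t$ lies in a fixed set of at most $\sqrt p$ states. Hence $d(t)>1/4$, and $t_{\rm mix}\ge c\log(p)/q$. ∎

# B. Proofs for Section 4

## B.1. Proof of Proposition 4.1

Let $G(z)=(I-zP)^{-1}$ and $\theta=\rho g\eta_{\min}^2/100$. Put $B=P$ in the case of reweightings and $B=I-P$ in the case of stallings. For a diagonal matrix $\Theta$ with entries in $[0,\theta]$, let $M=P+\Theta B$.

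*Step 1: $\det(I-zM)$ does not vanish on $\Omega=\{|z|<1+g/2\}\setminus[1-\theta,1]$.*

For stallings this is immediate from the hypothesis. For reweightings, let $H=\max_{x,y}\mathbb E_xT_y$. Kemeny's identity (Kemeny & Snell, 1960) states that $\sum_y\eta(y)\mathbb E_xT_y=\mathrm{tr}\,(I-A)^{-1}$. The right side is at most $n/g$, so $H\le1/(g\eta_{\min}^2)$.

Let $\lambda\in[1,1+\theta]$ and $h>0$ be the Perron root and right Perron vector of $M=(I+\Theta)P$. Then $h\ge e^{-\theta}Ph$, so $e^{-\theta t}h(X_t)$ is a nonnegative supermartingale. Optional stopping and Jensen's inequality give $h(x)\ge e^{-\theta H}h(y)$ for all $x,y$.

Since $\theta(1+H)\le\rho$, the stochastic matrix with entries $M(x,y)h(y)/(\lambda h(x))$ is a $\rho$-reweighting of $P$. It is similar to $M/\lambda$. So every eigenvalue of $M$ other than $\lambda$ has modulus at most $(1+\theta)(1-g)\le1-g/2$, which proves the claim.

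*Step 2: for all $x,y$ and all $z$ with $|z|=1+g/4$,*
$$|G_{xy}(z)G_{yx}(z)|\le C/(\theta g)^2 . \tag{3}$$

We use the omitted-slit argument of gain-margin theory (Khargonekar & Tannenbaum, 1985). With $W=zBG(z)$,
$$\det(I-zM)/\det(I-zP)=\det(I-\Theta W).$$
For $x\ne y$, placing the value $\theta$ at $x$, at $y$, or at both gives the determinants
$$D_x=1-\theta W_{xx},\qquad D_y=1-\theta W_{yy},\qquad D_{xy}=D_xD_y-\theta^2W_{xy}W_{yx}.$$
The determinant is affine in each diagonal entry of $\Theta$, and by Step 1 it never vanishes on $\Omega$. Consequently $D_x$, $D_y$ and $D_{xy}/D_x$ are holomorphic on $\Omega$ and omit $(-\infty,0]$. Their principal square roots have positive real part. On $|z|\le1-g/4$ the entries of $W$ are at most $8/g$ in modulus, so the three functions have modulus at most $2$ there.

A holomorphic function $F$ with positive real part on a disc satisfies $|F|\le3|F(\text{center})|$ on the concentric disc of half the radius. Each point of the circle $|z|=1+g/4$ can be joined to the disc $|z|\le1-g/4$ by following the circle until $|\arg z|\ge g/2$ and then moving radially. This path has length at most $2g$ and stays at distance at least $g/4$ from $\partial\Omega$. A bounded number of applications of the inequality gives $|D_x|,|D_y|,|D_{xy}|\le C$ on the circle.

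Thus $|W_{xx}|\le C/\theta$ and $|W_{xy}W_{yx}|\le C/\theta^2$. We have $W=G-I$ for reweightings and $W=I-(1-z)G$ for stallings. Since $|1-z|\ge g/4$, (3) follows.

*Step 3: positivity.* Write $G_{xy}(z)G_{yx}(z)=\sum_tc_tz^t$, where $c_t\ge0$. In $|z|\le1+g/4$, the only singularity of this function is at $1$. Its principal part there is
$$\eta(x)\eta(y)\big[(1-z)^{-2}+b(1-z)^{-1}\big]$$
for some real $b=b(x,y)$. By Cauchy's formula and (3), there is an integer $T\le Cg^{-1}\log(2/(\rho g\eta_{\min}))$, independent of $x$ and $y$, such that
$$|c_t-\eta(x)\eta(y)(t+1+b)|\le\eta(x)\eta(y)\qquad\text{for all }t\ge T .$$
Since $c_T\ge0$, we get $b\ge-T-2$. Hence $c_t\ge\eta(x)\eta(y)\max\{t-T-2,0\}$ for all $t$.

Let $r=1-1/(5(T+3))$, and consider the stochastic matrix $K=(1-r)G(r)$ with density $k(x,y)=K(x,y)/\eta(y)$. Summing the last inequality against $r^t$ gives
$$k(x,y)k(y,x)\ge r^{T+3}\ge4/5 .$$
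Both $k(x,\cdot)$ and $k(\cdot,x)$ have mean $1$ under $\eta$. By Cauchy–Schwarz,
$$\|K(x,\cdot)-\eta\|_1^2\le\sum_y\eta(y)\frac{(k(x,y)-1)^2}{k(x,y)}=\sum_y\frac{\eta(y)}{k(x,y)}-1\le\frac54\sum_y\eta(y)k(y,x)-1=\frac14 .$$
So $\mathrm{sp}(Kh)\le\mathrm{sp}(h)/2$ for every $h$. Finally, $h-Kh=\frac r{1-r}K(I-P)h$, and therefore $\tau\le10(T+3)$. ∎

## B.2. Random Points Avoid Algebraic Hypersurfaces

Estimates of the following kind are known. We give a short proof, using the derivative comparison of Kane (2011).

**Lemma B.1.** *Let $F$ be a nonzero real polynomial of degree at most $\ell$ in $m$ variables. Let $\xi$ have independent coordinates with densities bounded by $1/\varepsilon$. Then $F$ has a zero within $\ell^\infty$ distance $\rho$ of $\xi$ with probability at most $8m^2\ell^3\rho/\varepsilon$.*

*Proof.* Let $a=1/(2m\rho)$. For a univariate polynomial $u$ of degree at most $\ell$, the inequality $|u'|>a|u|$ can hold only within distance $\ell/a$ of a root. It therefore holds on a real set of measure at most $2\ell^2/a$.

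Now let $v$ be a vector-valued univariate polynomial of degree at most $\ell$, and let $Z$ be a standard Gaussian vector. Wherever $|v'|>a|v|$, we have $|Z\cdot v'|>a|Z\cdot v|$ with probability at least $1/2$. Indeed, the sum and the difference of $Z\cdot v'$ and $aZ\cdot v$ are positively correlated centered Gaussians. By Fubini's theorem, $\{|v'|>a|v|\}$ has measure at most $4\ell^2/a$.

Apply this to each derivative tensor $\nabla^kF$ with $k<\ell$, in each coordinate. Outside an event of probability $4m\ell^3/(a\varepsilon)$, we obtain $|\nabla^{k+1}F(\xi)|\le a\sqrt m\,|\nabla^kF(\xi)|$ for all $k$, in Euclidean norm. This forces $F(\xi)\ne0$. For $\|w\|_\infty\le\rho$, Taylor's formula then gives
$$|F(\xi+w)-F(\xi)|\le(e^{am\rho}-1)|F(\xi)|<|F(\xi)| .\qquad∎$$

## B.3. Proof of Theorem 4.2

For $r\in(0,1)$, let $F_r(\xi)=\det(r^2I-P_\xi\otimes P_\xi)$, with the row denominators cleared in model (W). This is a polynomial of degree at most $2n^2$ in at most $n^2$ variables. It vanishes whenever $P_\xi$ has an eigenvalue of modulus $r$. It is identically zero for at most finitely many $r$.

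For each $j\ge1$, choose $r_j\in(1-2^{-j},1-2^{-j-1})$ with $F_{r_j}\not\equiv0$, and let $\rho_j=\varepsilon\delta2^{-j}/(64n^{10})$. By Lemma B.1, with probability at least $1-\delta$, for every $j$ the polynomial $F_{r_j}$ has no zero in the cube of radius $\rho_j$ around $\xi$.

Suppose that this event occurs and that $\gamma>0$. Choose $j$ with $2^{-j}<\gamma\le2^{1-j}$. By continuity, the number of eigenvalues outside the circle of radius $r_j$ is constant on the $j$-th cube, and at its center this number is one. The cube contains parameters for all $(\rho_j/4)$-reweightings of $P_\xi$ in model (W), and for all its $(\rho_j/4)$-stallings in model (S). These chains therefore have SLEM at most $r_j\le1-\gamma/4$.

Proposition 4.1 and $n\le1/\eta_{\min}$ give $\tau\le CL/\gamma$. Then $\log(2+t_{\rm hit})\le CL$, and Corollary 3.4 and Lemma 2.1(2) complete the proof. ∎

# C. Proofs for Section 5

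## C.1. Proof of Lemma 5.1

Let $b=\|P'-P\|_\infty$ and $b'=b/\sqrt{\eta_{\min}}$, so that $\|P'-P\|\le b'$. We may assume that $20b'<\Gamma$. By Lemma 2.1, $\Gamma\le\kappa$.

The nontrivial eigenvalues of $P'$ are those of the map it induces modulo constants. On mean-zero functions this map is $A+E$, with $\|E\|\le b'$. If $1-\Gamma+20b'<|z|\le1$, then (1) gives $b'\|(z-A)^{-1}\|<1$, so $z\notin\Lambda(A+E)$. Hence $\gamma(P')\ge\Gamma-20b'$. By Lemma 2.1(4), also $10^{-6}/\tau(P')\ge\Gamma-b$. ∎

## C.2. Proof of Theorem 5.2

Let $b=\alpha\Gamma_\alpha^*/80$. Consider any irreducible chain with $\eta_{\min}\ge\alpha$ and $\Gamma\ge\frac34\Gamma^*_\alpha$. Under a perturbation of size $b$, Lemma 5.1 shows that its effective gap drops by at most $\Gamma_\alpha^*/4$. By Lemma 2.1(4), its stationary distribution moves by at most $\tau b\le\alpha$.

First apply this to an optimal $\alpha$-accurate policy, passing from $p$ to $\hat p$. That policy is $2\alpha$-accurate under $\hat p$, with effective gap at least $\frac34\Gamma_\alpha^*$. The same is therefore true of $\hat{\boldsymbol\pi}$. Its chain under $\hat p$ has a unique stationary distribution, with all masses at least $2\alpha$, so it is irreducible. Now apply the observation to $\hat{\boldsymbol\pi}$, passing from $\hat p$ to $p$. ∎

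## C.3. Proof of Theorem 5.3

Let $\rho=\varepsilon\delta/(2(n+N))$. Let $\hat{\boldsymbol\pi}$ be the output in the environment $\xi$, and let $v$ be uniform on $[0,\rho]^n$ and independent of everything else.

Condition on $(\xi,\hat{\boldsymbol\pi})$. The chain induced by $\hat{\boldsymbol\pi}$ in the environment $\xi+v$ follows model (S), with densities bounded by $1/\rho$. By Theorem 4.2 with confidence parameter $\delta/2$, this chain satisfies the two asserted inequalities with probability at least $1-\delta/2$.

It remains to compare the laws of $(\xi+v,\hat{\boldsymbol\pi})$ and $(\xi,\hat{\boldsymbol\pi})$. Couple the transitions one at a time. The output $\hat{\boldsymbol\pi}'$ in the environment $\xi+v$ then differs from $\hat{\boldsymbol\pi}$ with probability at most $N\rho$. The laws of $\xi+v$ and $\xi$ are within total variation $n\rho/\varepsilon$, and hence so are the laws of $(\xi+v,\hat{\boldsymbol\pi}')$ and $(\xi,\hat{\boldsymbol\pi})$. The two errors sum to at most $\delta/2$. ∎

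## C.4. Proof of Proposition 5.4

We use a slowly mixing chain with $\nu=0$, a phenomenon studied by Mehta and Schulman (2020). On $\{1,\dots,n\}$, let $Q(n,\cdot)$ be uniform, and for $k<n$ let
$$Q(k,k+1)=\frac k{k+1},\qquad Q(k,j)=\frac1{k(k+1)}\quad(j\le k).$$
Let $u_k$ be the uniform distribution on $\{1,\dots,k\}$. A telescoping sum gives $u_kQ=u_{k+1}$ for $k<n$, and $u_nQ=u_n$. The $u_k$ form a basis, so every row of $Q^{n-1}$ is uniform and $\nu(Q)=0$.

The two actions have kernels $Q$ and $(Q-2\varepsilon I)/(1-2\varepsilon)$. The diagonal entries of $Q$ lie in $(2\varepsilon,1/2]$, so both kernels have the support of $Q$ and the MDP is ergodic. In the environment $\xi$, the induced chains are exactly
$$P=I+\mathrm{diag}(w)(Q-I),\qquad1-\xi_x\le w_x\le\frac{1-\xi_x}{1-2\varepsilon}.$$

*Item 1.* Choose $w\equiv1$.

*Item 2.* The stationary distribution of $P$ is proportional to $1/w$, so $\eta_{\min}\ge1/(2n)$. Let $h(k)=\sin(2\pi k/n)$, for which $\mathrm{sp}(h)\ge1$ and $(Qh)(n)=h(n)=0$. From any $k<n$, the mean step length under $Q$ is at most $3/2$. Since $w_x\le18/17$, we get $|(I-P)h|\le10/n$. Hence $\tau\ge n/20$ for every policy.

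Apply Theorem 5.3 with $\delta=0.1$. If $\gamma\ge1/n$, then $L_N\le C\log(Nn)$ and the claim follows. If $\gamma<1/n$, it is trivial.

*Item 3.* Sample the first action $\lfloor N/n\rfloor$ times in each state. Estimate $\xi_x$ from the frequency of self-loops, and clip the estimate $\hat\xi_x$ to $[0,2\varepsilon]$. Play the policy that would give $w\equiv1$ in the environment $\hat\xi$, so that in fact $w_x=(1-\xi_x)/(1-\hat\xi_x)$.

By Hoeffding's inequality, $\|P-Q\|_\infty\le C\sqrt{n\log n/N}$ with probability at least $0.9$. For $N\ge Cn^8$, any two rows of $P^{n-1}$ are then within total variation $(n-1)\|P-Q\|_\infty\le N^{-1/4}$. The largest such distance bounds the SLEM of $P^{n-1}$. Hence $\gamma\ge1-N^{-1/(4n)}\ge c\log(N)/n$ for $N\le e^n$. ∎
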